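# On the Convexity Moduli That Guarantee Convergence of the ADMM with Three Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unmodified alternating direction method of multipliers (ADMM) with three blocks when each $f_i-\frac{\nu_i}{2}\|A_i\cdot\|^2$ is closed and convex, with moduli $\nu_i$ of either sign. We assume that a KKT point exists and that each block has an injective matrix or a strongly convex function. Put $\sigma_1=\sum_i\nu_i$, $\sigma_2=\sum_{i<j}\nu_i\nu_j$ and $\rho=\max\{0,-\min_i\nu_i\}$. We prove that some penalty parameter $\beta$ gives convergence on all such problems if and only if $\sigma_1>0$ and $\sigma_2\ge0$. In that case every $\beta$ with $2\rho<\beta<4\sigma_1+6\sqrt{\sigma_2}-\rho/2$ does so, provided that $\beta\ge6\rho$ when $\nu_2<0$. For each such triple of moduli, the bound $2\rho$ cannot be lowered, and the upper bound cannot be raised by more than 12%. Under the hypotheses of Chen, Shen and You (2013), the range of $\beta$ grows by a factor of at least 14.

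## 1. Introduction

The alternating direction method of multipliers (ADMM) [1, 2] minimizes a sum of two convex functions whose variables are linked by a linear equation. Under mild assumptions it converges for every penalty parameter. This paper concerns the problem with three blocks,

$$\min\ f_1(x_1)+f_2(x_2)+f_3(x_3)\quad\text{s.t.}\quad A_1x_1+A_2x_2+A_3x_3=b,\tag{1}$$

where $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ and $A_i\in\mathbb R^{p\times n_i}$. Given $\beta>0$, the direct extension of the ADMM is

$$\begin{aligned}x_i^{k+1}&=\arg\min_{x_i}\ f_i(x_i)-\langle\lambda^k,A_ix_i\rangle+\frac\beta2\Big\|\sum_{j<i}A_jx_j^{k+1}+A_ix_i+\sum_{j>i}A_jx_j^k-b\Big\|^2,\quad i=1,2,3,\\ \lambda^{k+1}&=\lambda^k-\beta\Big(\sum_iA_ix_i^{k+1}-b\Big).\end{aligned}\tag{2}$$

We call $\nu_i\in\mathbb R$ a *modulus* of block $i$ if $f_i-\frac{\nu_i}2\|A_i\cdot\|^2$ is closed, proper and convex. For example, a $\mu_i$-strongly convex $f_i$ has modulus $\mu_i/\|A_i\|_2^2$. A negative modulus allows $f_i$ to be weakly convex.

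Convexity alone does not make (2) converge [3], even when $A_3=I$ [4]. Han and Yuan [5] obtained convergence for three strongly convex functions and $\beta<\min_i\nu_i/3$. Chen, Shen and You [6, Theorem 3] needed only $f_2,f_3$ strongly convex and $\beta\le\min\{\nu_2,\nu_3\}$, with $A_1$ injective or $f_1$ strongly convex. One strongly convex block was later found to suffice. Cai, Han and Yuan [7] treated the third block with $\beta<6\nu_3/13$, Li, Sun and Toh [8] treated the second, and Tao and Yuan [9] enlarged the range and allowed more blocks. With smoothness and $A_3=I$, other ranges are available [10].

Weakly convex blocks have also been studied. Bartz, Campoy and Phan [11] considered two blocks, and Alcantara, Dao and Takeda [12] gave a different splitting method for many blocks. The closest work on (2) itself is that of Chen, Cui and Han [13], with one weakly convex and two strongly convex functions. According to the account in [12], the known result for (2) requires the weakly convex block to be updated first. We have not compared our constants with those of [13].

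We determine all triples of moduli for which (2) can be guaranteed to converge, assuming a KKT point and a rank or strong convexity condition on each block. Write

$$\sigma_1=\nu_1+\nu_2+\nu_3,\qquad\sigma_2=\nu_1\nu_2+\nu_2\nu_3+\nu_3\nu_1,\qquad\rho=\max\{0,-\nu_1,-\nu_2,-\nu_3\}.$$

These triples form the circular cone $\sigma_1>0$, $\sigma_2\ge0$. It contains triples with a negative entry in any one position. On this cone, Theorem 4 gives convergence for

$$2\rho<\beta<4\sigma_1+6\sqrt{\sigma_2}-\rho/2,\qquad\text{and additionally }\beta\ge6\rho\text{ if }\nu_2<0.\tag{3}$$

Thus the moduli reinforce one another, whereas the bounds in [5, 6] use only a minimum. Theorem 7 gives counterexamples outside the cone, for $\beta\le2\rho$, and for $\beta>4\sigma_1+7.5\sqrt{\sigma_2}$.

The convergence proof uses the multiplier method of Zames and Falb [14] and Willems and Brockett [15]. Related control methods were applied to the ADMM with two blocks in [16]. The new ingredient is a family of multipliers that separates the block of least modulus from the other two.

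Section 2 states the assumptions and an inequality for filtered subgradients. Section 3 proves convergence, Section 4 constructs the counterexamples, and Section 5 lists what remains open.

*Notation.* We put $m_i=\nu_i/\beta$ and write $s_1,s_2,s_3$ for the elementary symmetric functions of $m_1,m_2,m_3$. The variable $z$ acts on sequences as the delay, $(zy)^k=y^{k-1}$, with $y^k=0$ for $k<0$. Then $d=1-z$ takes differences and $q=1/d$ takes partial sums. Finally,

$$G=\begin{pmatrix}q+m_1&q-d&q-d\\ q&q+m_2&q-d\\ q&q&q+m_3\end{pmatrix}.$$

## 2. Preliminaries

For a block of modulus $\nu_i$, let $\partial f_i=\partial(f_i-\frac{\nu_i}2\|A_i\cdot\|^2)+\nu_iA_i^TA_i$. A KKT point is a pair $(x^*,\lambda^*)$ with $x^*$ feasible and $A_i^T\lambda^*\in\partial f_i(x_i^*)$ for all $i$. Let $\mathcal P(\nu)$ be the class of problems (1), in all dimensions, such that:

- block $i$ has modulus $\nu_i$, for each $i$;
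- for each $i$, either $A_i$ has full column rank or $f_i$ is strongly convex;
- a KKT point exists.

Lowering a modulus enlarges this class. We call $\beta>0$ **safe** for $\nu$ if, for every problem in $\mathcal P(\nu)$ and every starting point, (2) is well defined and converges to a KKT point.

If $\beta>\rho$, all subproblems are strongly convex. Then $(x^{k+1},\lambda^{k+1})$ is a continuous function of $u^k=(A_2x_2^k,A_3x_3^k,\lambda^k)$.

Consider the form $\sum\nu_it_i^2$ on the plane $\sum t_i=0$. In the coordinates $t_1,t_2$ its determinant is $\sigma_2$, and it takes the values $\nu_i+\nu_j$. So it is positive semidefinite exactly when $\sigma_1,\sigma_2\ge0$. In that case every KKT point solves (1), since every feasible $x$ satisfies

$$\sum_i\big(f_i(x_i)-f_i(x_i^*)\big)\ge\sum_i\frac{\nu_i}2\|A_i(x_i-x_i^*)\|^2\ge0.$$

If moreover $\rho>0$, the other two moduli are positive, and their sum $S'=\sigma_1+\rho$ satisfies $0\le\sigma_2\le S'^2/4-\rho S'$. Hence

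$$\sigma_1\ge3\rho,\qquad\sqrt{\sigma_2}\le(\sigma_1-\rho)/2\qquad\text{when }\sigma_1,\sigma_2\ge0,\ \rho>0.\tag{4}$$

We also use Newton's inequalities $3s_2\le s_1^2$ and $3s_1s_3\le s_2^2$, which hold for all real $m_i$.

For $z=e^{-\mathrm i\theta}\ne1$ and $t=\sin^2(\theta/2)$, we have

$$d=2t+\mathrm i\sin\theta,\qquad|d|^2=4t,\qquad q=\frac12-\frac{\mathrm i\sin\theta}{4t},\qquad q-d=-(1+d)\bar q.\tag{5}$$

A *filter* is a real rational function of $z$ with no pole in $|z|\le1$. It acts by convolution with its Taylor coefficients, which decay geometrically. We call it *admissible* if it equals $1$ at $z=1$ and has the form

$$\alpha_0-\sum_{n\ge1}\alpha_nz^n,\qquad\alpha_1\ge\alpha_2\ge\dots\ge0.$$

An admissible filter has absolute value at least $1$ on the disc, so its reciprocal is a filter. Convex combinations of admissible filters are admissible. For $a\ge0$,

$$\frac d{1+ad}=\frac1{1+a}-\sum_{n\ge1}\frac{a^{n-1}}{(1+a)^{n+1}}z^n.\tag{6}$$

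Therefore $(1+a'd)/(1+ad)$ is admissible whenever $a'\ge a\ge0$.

The following lemma is a form of the Willems–Brockett inequality [15]. The condition on the coefficients is a discrete analogue of Vigon's condition on Wiener–Hopf factors [17].

**Lemma 1.** *Let $g$ be closed and convex with $\min g=g(0)=0$, and let $\gamma^k\in\partial g(x^k)$ for $0\le k\le N$. If $\psi$ and $\varphi$ are admissible, then $\sum_{k=0}^N\langle(\psi x)^k,(\varphi\gamma)^k\rangle\ge0$.*

*Proof.* Let $\alpha_n$ and $\alpha_n'$ be the coefficients of $\psi$ and $\varphi$, and let $L_\psi,L_\varphi$ be their lower triangular convolution matrices of order $N+1$. The sum equals $\sum_{i,j}B_{ij}\langle x^i,\gamma^j\rangle$ with $B=L_\psi^TL_\varphi$. For $i>j$,

$$B_{ij}=-\alpha_0\alpha'_{i-j}+\sum_{n=1}^{N-i}\alpha_n\alpha'_{n+i-j}\le0.$$

The vector $r=L_\varphi\mathbf 1$ is nonnegative and nonincreasing, so $(B\mathbf 1)_i=\alpha_0r_i-\sum_{n=1}^{N-i}\alpha_nr_{i+n}\ge0$. Exchanging $\psi$ and $\varphi$ gives the same facts for $i<j$ and for the column sums.

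Now $\langle x^i,\gamma^j\rangle\le g(x^i)+g^*(\gamma^j)$, with equality for $i=j$. The sum is therefore at least $\sum_{i,j}B_{ij}(g(x^i)+g^*(\gamma^j))$. This is nonnegative because $g,g^*\ge0$. ∎

## 3. Convergence of the ADMM with Three Blocks

We begin by reducing convergence to a matrix inequality on the unit circle.

**Lemma 2.** *Let $\beta>\rho$ and let $\varphi_i,\psi_i$, $i=1,2,3$, be admissible. Put $w_i=\varphi_i\overline{\psi_i}$ and $W=\operatorname{diag}(w_i)$. Suppose that, for some $\varepsilon>0$,*

$$H:=WG+G^*W^*\succeq\varepsilon|d|^2I\qquad(|z|=1,\ z\ne1).\tag{7}$$

*Then $\beta$ is safe.*

*Proof.* Fix a KKT point, give the starting point the index $1$, and set $x_1^1=x_1^*$. For $k\ge1$ let

$$y_i^k=A_i(x_i^k-x_i^*),\qquad\pi^k=(\lambda^k-\lambda^*)/\beta.$$

Put $y^0=(-\pi^1-\sum_iy_i^1,\,0,\,0)$. Then $\pi^k=-(q\sum_iy_i)^k$ for $k\ge1$. Define $\gamma=-Gy$, so that

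$$\gamma_i^k=\pi^k+\sum_{j>i}(y_j^k-y_j^{k-1})-m_iy_i^k\qquad(k\ge1).$$

For $k\ge2$, the optimality conditions of (2) say that $A_i^T\gamma_i^k\in\partial g_i(x_i^k-x_i^*)$, where

$$g_i(x)=\frac{f_i(x_i^*+x)-f_i(x_i^*)-\langle\lambda^*,A_ix\rangle}\beta-\frac{m_i}2\|A_ix\|^2.$$

Each $g_i$ is closed and convex, with $\min g_i=g_i(0)=0$.

Let $\Phi=\operatorname{diag}(\varphi_i)$, $\Psi=\operatorname{diag}(\psi_i)$, $Y=\Psi y$ and $K=\Phi G\Psi^{-1}$. Then $\Phi\gamma=-KY$. Write $R_0=\|u^1-u^*\|$ and $M_N=\max_{k\le N}\|Y^k\|$. Constants $C$ below depend only on $\beta$, $\nu$ and the filters.

Apply Lemma 1 to each block, with the terms $k=0,1$ replaced by zero. This replacement changes $(\Psi y)^k$ and $(\Phi\gamma)^k$ by at most $CR_0\vartheta^k$, for a fixed $\vartheta<1$. Since also $\|(KY)^k\|\le C(k+1)M_N$ for $k\le N$, we get

$$\sum_{k=0}^N\langle Y^k,(KY)^k\rangle\le CR_0(R_0+M_N).\tag{8}$$

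By (7), $K+K^*=\Psi^{-*}H\Psi^{-1}\succeq\varepsilon'|d|^2I$ for some $\varepsilon'>0$. Consider

$$K_0=K-(q-\tfrac12)\mathbf 1\mathbf 1^T-\varepsilon'dI.$$

Because $\Phi(1)=\Psi(1)=I$, the pole at $z=1$ cancels, and the entries of $K_0$ are filters. By (5), $K_0+K_0^*\succeq0$ on the circle. Parseval's identity, applied to $Y$ truncated after index $N$, gives $\sum_{k\le N}\langle Y^k,(K_0Y)^k\rangle\ge0$. Summing the other two parts of $K$ explicitly and using (8), we obtain

$$\frac12\Big\|\Big(q\sum_iY_i\Big)^N\Big\|^2+\frac{\varepsilon'}2\Big(\|Y^N\|^2+\sum_{k=0}^N\|(dY)^k\|^2\Big)\le CR_0(R_0+M_N).$$

This holds for every $N$. Hence $M_N\le CR_0$, and the left side is at most $CR_0^2$. Both $1/\psi_i$ and $q(1/\psi_i-1)$ are filters, so $y$ and $\pi$ are bounded by $CR_0$, and $dy$ is square summable. In particular,

$$\sup_k\|u^k-u^*\|\le C\|u^1-u^*\|,\qquad y^k-y^{k-1}\to0.\tag{9}$$

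Let $r^k=\sum_iy_i^k=\pi^{k-1}-\pi^k$. For fixed $n$, (9) gives $nr^k=\pi^{k-1}-\pi^{k+n-1}+o(1)$. Thus $\limsup\|r^k\|\le CR_0/n$ for every $n$. It follows that $r^k\to0$ and $u^{k+1}-u^k\to0$.

A cluster point $u^\infty$ is therefore a fixed point of the continuous iteration map. By the optimality conditions of (2), it comes from a KKT point. Apply (9) with this KKT point, restarting at iterates arbitrarily close to $u^\infty$. This gives $u^k\to u^\infty$, and $x^k$ converges by continuity. ∎

We next choose filters for which one row of $H$ vanishes off the diagonal. Then (7) reduces to two scalar quadratic inequalities.

**Lemma 3.** *Let $\beta>2\rho$. Fix an index $\ell$ and put $m=m_\ell$, $S=s_1-m$. Let $0<c\le1$ and $E>9-6c$, with $c\le2/3$ if $\ell=2$. Define*

$$\begin{aligned}P(T)&=2c+2m-1+\big[3(1+2m)+2c(5+4m)-E(1-2m)\big]T+3E(1+2m)T^2,\\ Q(X)&=s_2+S\big[\tfrac12-m-c(1-X)\big]-\frac{4c^2}EX(1-X).\end{aligned}$$

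*Suppose that, for some $\varepsilon>0$, we have $P(T)\ge\varepsilon T(1+T)$ on $[0,\infty)$ and $Q(X)\ge\varepsilon X$ on $[0,1]$. Then $\beta$ is safe.*

*Proof.* Since $E>9-6c$, there is $a'>1$ such that $a=a'-c>0$ satisfies $(1+2a)(1+2a')=E$. Set

$$(\varphi_i,\psi_i)=\chi\cdot\begin{cases}\left(\dfrac{1+ad}{1+d},\ \dfrac{1+a'd}{1+d}\right),&i<\ell,\\[2mm] \left(\dfrac{1+a'd}{1+d},\ 1+ad\right),&i=\ell,\\[2mm] (1+ad,\ 1+a'd),&i>\ell.\end{cases}$$

Take $\chi=1$ if $\ell=1$, and $\chi=(1+d)/(1+ad)$ if $\ell=3$. In both cases all six filters are admissible by (6).

If $\ell=2$, take $\chi=(1+Ld)/(1+a'd)$ with $L>a'$ large. The filters

$$\psi_3=1+Ld,\qquad\psi_1=\varphi_2=\frac{1+Ld}{1+d},\qquad\psi_2=\varphi_3=\frac a{a'}(1+Ld)+\frac c{a'}\chi$$

are admissible. The remaining one is

$$\varphi_1=1+\frac1{a'-1}\left[\frac{c(L-a')d}{1+a'd}-\frac{(1-a)(L-1)d}{1+d}\right].$$

Put $B=1+a'>2$. By (6), the coefficients of $\varphi_1$ satisfy, for $n\ge1$,

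$$(a'-1)(\alpha_n-\alpha_{n+1})=\frac{c(L-a')}{B^3}\Big(\frac{a'}B\Big)^{n-1}-\frac{(1-a)(L-1)}8\Big(\frac12\Big)^{n-1}.$$

Here $a'/B>1/2$, and $c\le2/3$ gives

$$8c-(1-a)B^3=(B-2)\big[B^3-c(B^2+2B+4)\big]>0.$$

So for large $L$ the $\alpha_n$ decrease to zero, and $\varphi_1$ is admissible.

It remains to verify (7). On the circle put $w=(1+ad)(1+a'\bar d)$. Then

$$w=w_R-\mathrm ic\sin\theta,\qquad w_R=1-t+Et.$$

We have $w_\ell=|\chi|^2\bar w/(1+d)$, and $w_i=\kappa_iw$ for $i\ne\ell$. Here $\kappa_i=|\chi|^2$ for $i>\ell$ and $\kappa_i=|\chi|^2/|1+d|^2$ for $i<\ell$. These weights are bounded and bounded away from zero. By (5),

$$H_{ii}=2\operatorname{Re}\big(w_i(q+m_i)\big),\qquad H_{ij}=\bar q\big(\bar w_j-(1+d)w_i\big)\quad(i<j).$$

Consequently row and column $\ell$ vanish off the diagonal. Their diagonal entry satisfies

$$\begin{aligned}\frac{|1+d|^2}{|\chi|^2}H_{\ell\ell}&=w_R\big[2m-1+4(1+m)t\big]+2c(1-t)\big[1+4(1+m)t\big]\\&=(1-t)^2P\Big(\frac t{1-t}\Big)\ge\varepsilon t,\end{aligned}$$

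where the bound at $t=1$ follows by continuity.

Let $i,j$ be the other two indices. Put $X=Et/w_R\in[t,1]$ and

$$\omega=\frac{2\operatorname{Re}(wq)}{w_R}=1-2c(1-X).$$

From (5) we get $|q|^2|\bar w-(1+d)w|^2=(2\operatorname{Re}(wq))^2+4(\operatorname{Im}w)^2$. For each of the three positions of $\ell$, this yields

$$\frac{H_{ii}}{\kappa_iw_R}=\omega+2m_i,\qquad\frac{H_{jj}}{\kappa_jw_R}=\omega+2m_j,\qquad\frac{|H_{ij}|^2}{\kappa_i\kappa_jw_R^2}=\omega^2+\frac{16c^2}EX(1-X).$$

Since $m_im_j=s_2-mS$, this rescaled $2\times2$ block has determinant $4Q(X)\ge4\varepsilon X$. Its diagonal entries therefore do not vanish for $0<X\le1$. At $X=1$ they equal $1+2m_i$ and $1+2m_j$, so they are positive throughout. The trace is bounded, so the least eigenvalue is at least a positive multiple of $t$. This proves (7), and Lemma 2 applies. ∎

The main theorem now follows from a suitable choice of $c$ and $E$.

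**Theorem 4.** *Let $\sigma_1>0$ and $\sigma_2\ge0$, and let*

$$2\rho<\beta<4\sigma_1+6\sqrt{\sigma_2}-\rho/2.$$

*If $\nu_2<0$, assume also that $\beta\ge6\rho$. Then, for every problem in $\mathcal P(\nu)$ and every starting point, the sequence $(x^k,\lambda^k)$ generated by (2) converges to a KKT point. The limit of $x^k$ solves (1).*

*Proof.* The last assertion was shown in Section 2. Let $m=m_\ell$ be the least of the $m_i$, and put $S=s_1-m$, $R=\sqrt{s_2}$. The hypotheses give $m>-1/2$, with $m\ge-1/6$ if $\ell=2$, and

$$S>\tfrac14-m-\tfrac32R+\tfrac18\max\{0,-m\}.\tag{10}$$

If $m>1/22$, lower every $m_i$ to $1/22$. This preserves the hypotheses, because $12+6\sqrt3>22$. So we may assume $m\le1/22$. Put

$$n=1-2m,\quad h=3(1+2m),\quad r=5+4m,\quad Z=4(1-m^2),\quad F(\xi)=\frac{(n-2\xi)^2}{Z-r\xi}.$$

Then $h+nr=2Z$, and $m>-1/2$ gives $2Z/n>9-3n$.

It suffices to find $c,E$ in the ranges of Lemma 3 such that

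$$Q(X)\ge\varepsilon X\ \text{ on }[0,1],\qquad P(T)=hE(T-T_0)^2\ \text{ with }0\le T_0<n/h.\tag{11}$$

Indeed, decreasing $E$ by a small $\varepsilon'>0$ changes $Q$ by $O(\varepsilon')X$ and adds $\varepsilon'T(n-hT)$ to $P$. Fix $T_1\in(T_0,n/h)$. The added term gives the bound on $P$ required by Lemma 3 on $[0,T_1]$, and the square gives it on $[T_1,\infty)$.

*Case 1* ($S>F(0)$). Take $c=n/2$ and $E=2Z/n$. These lie in the required ranges, and

$$P(T)=hET^2,\qquad Q(X)=s_2+cX\big[S-F(0)(1-X)\big].$$

Thus (11) holds.

*Case 2* ($S\le F(0)$). If $m<0$, then $S\ge4|m|$ by (4). The concave function $16v(1-v^2)-(1+2v)^2$ is positive at $v=1/11$ and at $v=1/2$. So $m\le-1/11$ would imply $S>F(0)$. Hence

$$-1/11<m\le1/22.$$

On this interval,

$$F(0)=\frac14-m+\frac{m^2(5/4-m)}{1-m^2}\le\frac14-m+\frac{11}8m^2<0.36.$$

If $m<0$, then $\frac{11}8m^2\le|m|/8$. If $m\ge0$, then $R\ge\sqrt3\,m$, and $\frac{11}8m^2\le m/16\le0.04R$. In both cases (10) gives

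$$F(0)<S+1.54R.\tag{12}$$

Since $R\le s_1/\sqrt3\le\sqrt3S/2$, we also have $F(0)<2.34S$.

Let $0\le\xi\le1/6$. Then

$$F(0)-F(\xi)=\xi\,\frac{4n-4\xi-rF(0)}{Z-r\xi}.$$

Using $Z\le4$ and $rF(0)\le\frac54-4m+3.2m^2$, we find

$$4n-4\xi-rF(0)-0.6(Z-r\xi)\ge\tfrac{11}{60}-3.6m-3.2m^2>0.$$

Hence $F(\xi)\le F(0)-0.6\xi$. Together with (12), this gives

$$s_2+S\xi-\xi F(\xi)>R^2-1.54R\xi+0.6\xi^2\ge0\qquad(0<\xi\le1/6).\tag{13}$$

For $\xi\in[0,1/6]$ define

$$T_0=\frac\xi{Z-r\xi},\qquad D=n-2\xi-hT_0,\qquad E=\frac{2(Z-r\xi)}D,\qquad c=\frac{n+hET_0^2}2.$$

The bounds on $m$ and $\xi$ give, in turn, $Z-r\xi>3.1$, $hT_0<0.177$, $D>0.398$ and $ET_0=2\xi/D<0.84$. Therefore $T_0<n/h$ and

$$0<c<\tfrac{13}{22}+\tfrac12(0.177)(0.84)<\tfrac23.$$

The definitions and the identity $h+nr=2Z$ imply

$$2c=(n-2\xi)(1+ET_0),\qquad En=2Z+hE(2T_0+rT_0^2).$$

The second identity shows that $P(T)=hE(T-T_0)^2$ and that $E\ge2Z/n>9-6c$. The first shows that, at $X_0=ET_0/(1+ET_0)$,

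$$Q(X_0)=s_2+S\xi-\xi F(\xi),\qquad Q'(X_0)=c\big(S-J(\xi)\big),\qquad J(\xi):=F(\xi)\frac{D-2\xi}{n-2\xi}.$$

We have $J(0)=F(0)\ge S$. At $\xi=1/6$ we have $hT_0>0.1$ and $n-2\xi<0.85$, so $(D-2\xi)/(n-2\xi)<1/2$. Thus

$$J(1/6)<\frac{F(0)-0.1}2<\frac{F(0)}{2.34}<S.$$

Choose $\xi\in[0,1/6)$ with $J(\xi)=S$. Then $X_0$ minimizes the convex quadratic $Q$. If $\xi>0$, the minimum is positive by (13). If $\xi=0$, then $S=F(0)$, and the minimum $R^2$ is positive by (12). This proves (11). ∎

*Remark 5.* Under either hypothesis of [6, Theorem 3], we may take $\nu_1=0$ and $\nu_i=\mu_i/\|A_i\|_2^2$ for $i=2,3$. Theorem 4 then replaces $\beta\le\min\{\nu_2,\nu_3\}$ by

$$\beta<4(\nu_2+\nu_3)+6\sqrt{\nu_2\nu_3}.$$

The right side is at least $14\min\{\nu_2,\nu_3\}$, and the gain is unbounded as the two moduli move apart. For three equal positive moduli $\nu_0$, the bound exceeds $22.39\nu_0$, compared with $\nu_0/3$ in [5] and $\nu_0$ in [6].

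## 4. Nonconvergence of the ADMM with Three Blocks

As in [3], we use test problems on which the iteration is linear. Identify $\mathbb C$ with $\mathbb R^2$, take unit vectors $v_1,v_2,v_3\in\mathbb C^3$, and set

$$A_ix_i=x_iv_i,\qquad f_i(x_i)=\frac{\nu_i}2|x_i|^2\quad(x_i\in\mathbb C),\qquad b=0.$$

This problem belongs to $\mathcal P(\nu)$. Let $\beta>\rho$, $\Gamma_{ij}=v_i^*v_j$ and $z\ne0,1$. By the optimality conditions, the sequence

$$x^k=z^{-k}x,\qquad\lambda^k=-\beta q\sum_ix_i^kv_i$$

satisfies (2) exactly when $\sum_jG_{ij}\Gamma_{ij}x_j=0$ for all $i$.

Put $\zeta=\Gamma_{12}\Gamma_{23}\Gamma_{31}$, and $\omega_l=1-|\Gamma_{ij}|^2$ for $\{i,j,l\}=\{1,2,3\}$. Suppose that $\Gamma$ is singular, which means $2\operatorname{Re}\zeta=2-\sum\omega_i$. Expanding the determinant and using this relation to eliminate $\bar\zeta$, we get

$$d\,\det(G_{ij}\Gamma_{ij})=\mathcal N(d)+(1-d^2)\Big(1+q\sum_im_i\omega_i-\zeta\Big),\tag{14}$$

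where

$$\mathcal N(d)=s_2+\tau d+d^2,\qquad\tau=s_1+s_3.$$

A zero of (14) with $0<|z|\le1$ and $z\ne1$ gives a nonconvergent orbit. The next lemma produces such zeros on the unit circle.

**Lemma 6.** *Let $\beta>\rho$, $0<\delta<4$ and $\kappa\in\mathbb R$. Put $V=\frac23(s_1^2-3s_2)$ and $\eta=s_1/3+\kappa V$, and assume $\eta>-1$. Define*

$$X_\delta=1+\frac\delta2-\frac{\tau(1-\delta)}2-\frac{s_2}\delta\Big(1+\delta-\frac{\delta^2}2\Big),\qquad Y_\delta=\tau(1+\delta)+\delta(1+s_2),$$

$$\Omega=\frac{2\delta X_\delta}{(1+2\delta)(1+\eta)},\qquad\Theta=Y_\delta-\eta(2X_\delta-Y_\delta).$$

*If $0<\Omega<1$ and*

$$4\delta X_\delta^2\Big(\frac1{12}-\frac{\kappa^2V}2-\frac\Omega{27}\Big)\ge\Big(1-\frac\delta4\Big)\Theta^2,\tag{15}$$

*then $\beta$ is not safe.*

*Proof.* Choose $z=e^{-\mathrm i\theta}$ with $|d|^2=\delta$. By (5),

$$\frac{\mathcal N(d)}{1-d^2}=\frac{-\delta X_\delta+\mathrm iY_\delta\sin\theta}{1+2\delta}.$$

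Define $\zeta=1+q\Omega\eta+\mathcal N(d)/(1-d^2)$. Then

$$\operatorname{Re}\zeta=1-\frac\Omega2,\qquad(\operatorname{Im}\zeta)^2=\frac{\Omega^2(1-\delta/4)\Theta^2}{4\delta X_\delta^2}.$$

Start from $\omega_i=\Omega[\frac13+\kappa(m_i-s_1/3)]$. Since $V=\sum(m_i-s_1/3)^2$, we have

$$\sum\omega_i=\Omega,\qquad\sum m_i\omega_i=\Omega\eta.\tag{16}$$

By (15), $\kappa^2V\le1/6$. Also $(m_i-s_1/3)^2\le2V/3$, so all $\omega_i\ge0$. Hence $\omega_1\omega_2\omega_3\le\Omega^3/27$, and (15) gives

$$\Delta(\omega):=\prod_i(1-\omega_i)-\Big(1-\frac\Omega2\Big)^2=\Omega^2\Big(\frac1{12}-\frac{\kappa^2V}2\Big)-\omega_1\omega_2\omega_3\ge(\operatorname{Im}\zeta)^2.$$

Move $\omega$ along a line preserving (16) until a coordinate first vanishes. There $\Delta=-(\omega_i-\omega_j)^2/4\le0$, where $i,j$ index the other two coordinates. By continuity, some $\omega\in[0,1)^3$ satisfies (16) and $\prod(1-\omega_i)=|\zeta|^2$.

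Let $\Gamma$ be the Hermitian matrix with unit diagonal and

$$\Gamma_{12}=\sqrt{1-\omega_3},\qquad\Gamma_{23}=\sqrt{1-\omega_1},\qquad\Gamma_{31}=\frac\zeta{\Gamma_{12}\Gamma_{23}}.$$

Its $2\times2$ principal minors are the $\omega_i$, and its determinant is zero. It is therefore a singular Gram matrix of unit vectors. By the definition of $\zeta$, (14) vanishes. ∎

**Theorem 7.** *A parameter $\beta>0$ is not safe for $\nu$ in each of the following cases:*

(i) $\beta\le2\rho$;

(ii) $\sigma_1<0$ *or* $\sigma_2<0$;

(iii) $\sigma_1,\sigma_2\ge0$ *and* $\beta>4\sigma_1+\frac{15}2\sqrt{\sigma_2}$.

*Proof.* (i) Take scalar blocks with $A_i=1$ and $b=0$. Let the block of least modulus have $f(x)=-\rho x^2/2$, and let the other two functions be the indicator of $\{0\}$. Start from $x=0$ and $\lambda\ne0$. If $\beta\le\rho$, a subproblem has no solution. Otherwise $\lambda^{k+1}=-\rho\lambda^k/(\beta-\rho)$, which does not converge.

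(ii) By (i), we may assume $\beta>2\rho$. If $\sigma_1<0$, some two moduli have a negative sum, and raising the third makes $\sigma_2<0$. Raising a modulus only shrinks the class, so we may assume $s_2<0$. Take $v_1=v_2=v_3$. Then (14) equals $\mathcal N(d)$, and

$$\mathcal N(0)=s_2<0,\qquad\mathcal N(1)=\prod_i(1+m_i)>0.$$

There is a zero with $0<z<1$, which gives an unbounded orbit.

(iii) Raise all $m_i$ by the same positive amount until $4s_1+\frac{15}2\sqrt{s_2}=1$. Then $\delta:=\sqrt{s_2}>0$ and $s_1=\frac14-\frac{15}8\delta$. Since $\sum m_i^2\le s_1^2\le1/16$, we have $\beta>\rho$ and $|s_3|<0.004$. Newton's inequalities give

$$\delta<0.07,\qquad s_1>0.118,\qquad s_3\le3\delta^4.$$

We verify Lemma 6 with this $\delta$. Substitution yields

$$\begin{aligned}V&=\tfrac1{24}-\tfrac58\delta+\tfrac{11}{32}\delta^2,\\ X_\delta&=\tfrac78+\tfrac9{16}\delta-\tfrac{31}{16}\delta^2+\tfrac12\delta^3-\tfrac12s_3(1-\delta),\\ Y_\delta&=\tfrac14-\tfrac58\delta-\tfrac{15}8\delta^2+\delta^3+s_3(1+\delta).\end{aligned}$$

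Thus $\frac78+0.42\delta\le X_\delta\le0.877+\frac9{16}\delta$ and $Y_\delta>0.19$. For $0\le\kappa\le2$ we have $\eta>0.039$, so $0<\Omega\le1.69\delta<1$ and

$$\frac1{12}-\frac{\kappa^2V}2-\frac\Omega{27}\ge\delta\Big(1.187-\frac{11}{16}\delta\Big).\tag{17}$$

At $\kappa=0$ we have $\eta\le1/12$, and hence $\Theta>0$. At $\kappa=2$ we have $\eta=\frac16-\frac{15}8\delta+\frac{11}{16}\delta^2$, and

$$\Theta=\tfrac{91}{48}\delta+\tfrac{17}{24}\delta^2-\tfrac{253}{64}\delta^3+\tfrac{11}8\delta^4+s_3(1+\delta+2\eta)\le\tfrac{91}{48}\delta+\tfrac{17}{24}\delta^2.$$

So some $\kappa\in[0,2]$ has $0\le\Theta\le\frac{91}{48}\delta+\frac{17}{24}\delta^2$. For this $\kappa$, the lower bound on $X_\delta$ gives

$$2\delta X_\delta\ge\tfrac{12}{13}\big(1+\tfrac\delta{10}\big)\Theta.$$

By (17) and $\delta<0.07$, the left side of (15) is at least

$$\tfrac{144}{169}\big(1+\tfrac\delta5\big)\big(1.187-\tfrac{11}{16}\delta\big)\Theta^2\ge(1.011-0.4\delta)\Theta^2\ge\big(1-\tfrac\delta4\big)\Theta^2.$$

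Lemma 6 now applies. ∎

**Corollary 8.**

(a) *A safe parameter exists if and only if $\sigma_1>0$ and $\sigma_2\ge0$. In that case $\beta=3\sigma_1$ is safe.*

(b) *For such $\nu$, no safe parameter exceeds $1.12$ times the upper bound in (3).*

(c) *Let $\nu=(-\rho,2\rho,2\rho)$ or $(2\rho,2\rho,-\rho)$ with $\rho>0$, and let $B_0\approx11.53$ be the largest root of $B^3-12B^2+4B+16$. Then $\beta$ is safe if $2\rho<\beta<B_0\rho$. It is not safe if $\beta\le2\rho$ or $\beta>B_0\rho$.*

*Proof.* (a) By (4), $\beta=3\sigma_1$ satisfies (3). Necessity follows from Theorem 7(ii), except when $\sigma_1=0\le\sigma_2$. In that case $\sigma_2=0$, and Theorem 7(iii) applies to every $\beta$.

(b) By Theorem 7(iii), it suffices to show that $0.78\sqrt{\sigma_2}+0.56\rho\le0.48\sigma_1$. This follows from $3\sigma_2\le\sigma_1^2$ if $\rho=0$, and from (4) if $\rho>0$.

(c) Put $B=\beta/\rho$. Theorem 7(i) covers $B\le2$. For $B>2$, the condition $S>F(0)$ of Case 1 in Theorem 4 is equivalent to $B^3-12B^2+4B+16<0$, that is, to $B<B_0$. For $\ell\ne2$, that case used only this condition, $s_2\ge0$ and $|m|<1/2$. So these parameters are safe.

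Now let $B>B_0$. Here $s_1=3/B$, $s_2=0$ and $\tau=3/B-4/B^3$. In Lemma 6, choose $\kappa$ so that $\Theta=0$, and let $\delta\to0$. Then $\Omega\to0^+$ and $\eta\to\tau/(2-2\tau)$. Since $V=2s_1^2/3$, inequality (15) holds for small $\delta$ whenever this limit lies in $(0,2s_1/3)$. This is so because $0<\tau<1$ and

$$4s_1(1-\tau)-3\tau=\frac{3(B^3-12B^2+4B+16)}{B^4}>0.\qquad∎$$

*Remark 9.* Theorem 7 limits guarantees that depend only on the moduli. Conditions that use more information, such as the product $A_2^TA_3$ in [8] or smoothness in [10], can allow other parameters for particular problems.

## 5. Concluding Remarks

On the classes $\mathcal P(\nu)$, the ADMM with three blocks admits a convergence guarantee exactly when $\sigma_1>0$ and $\sigma_2\ge0$. Apart from $\nu=0$, these are the moduli for which $\sum\nu_it_i^2$ is nonnegative on the plane $\sum t_i=0$. No smoothness is needed, and one block may be nonconvex.

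Two questions remain open. For general $\nu$, the supremum of the safe parameters is located only within 12%. When the middle block has the negative modulus, our results do not decide the range $2\rho<\beta<6\rho$.
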